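\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\def\Pr{{\sf P}}\def\E{{\sf E}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\vol{{\sf vol}}
\def\tr{{\sf tr}}

\begin{document}

\title{\Large\bf A Deterministic Quasi-Polynomial Algorithm for the Volume\\ of Central Sections of $\ell_p$ Balls, $0<p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a rational $p\in(0,2)$. We give a deterministic algorithm that approximates the volume of $\{x:\|Ax\|_p\le1\}$ to relative error $\eps$ in time $\exp(O(\log^6(N/\eps)))$, for every rational matrix $A$ of full column rank and bit length $N$. Nothing is assumed about the sparsity or the conditioning of $A$. The case $p=1$ covers every central section of the cross-polytope and every polytope of the form $\{y,z\ge0:By=Bz,\ \sum_i(y_i+z_i)\le1\}$. For $p<1$ the bodies need not be convex. For $1\le p<2$ and fixed $\eps$, we also approximate the standard Gaussian measure of these bodies in deterministic quasi-polynomial time. The main ingredient is a random walk on Gaussians that contracts by a constant factor in every sweep, for every matrix and every outcome of its random choices.
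\end{abstract}

\section{Introduction}

Volume computation is the standard example of a problem for which randomness provably helps. Dyer, Frieze and Kannan \cite{DFK} approximate the volume of a convex body with polynomially many membership queries. Cousins and Vempala \cite{CV14} compute the Gaussian measure of a convex set containing the unit ball with $O^*(n^3)$ queries. Their algorithm anneals through a sequence of Gaussians and never rounds the body, and it was later extended to the volume of well-rounded bodies \cite{CV18}. A deterministic algorithm in the same model needs exponentially many queries \cite{Elekes,BF}.

Is randomness still needed when the body is given explicitly? The oracle lower bounds do not apply then, and only exact computation is known to be \#P-hard \cite{DF}. Even so, the published deterministic algorithms are far weaker than the randomized ones. For general polytopes they take exponential time \cite{Lawrence} or lose an exponential factor. For instance, Barvinok and Rudelson \cite{BR} estimate the volume of a section of the nonnegative orthant to within a factor exponential in the codimension; see also \cite{GLS26}.

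Relative error $\eps$ has been reached in polynomial or quasi-polynomial time when the constraints are few, as for a cube cut by a fixed number of inequalities \cite{Gunluk}, or when they interact weakly, as for severely truncated independence and matching polytopes of bounded-degree graphs \cite{GS,BeR,GN}. The work closest to ours is that of Barvinok \cite{Barvinok}. He approximates Gaussian and exponential integrals in quasi-polynomial time and applies this to volumes, including those of certain sections of cross-polytopes. Each term in his exponent must depend on few coordinates and have a small Lipschitz constant.

In this paper we treat a classical family of bodies with no restriction of this kind. Fix a rational $p\in(0,2)$. For a matrix $A$ with nonzero rows $a_1,\ldots,a_m\in\mathbb{Q}^n$, let
\[
K_p(A)=\Big\{x\in\R^n:\ \|Ax\|_p^p=\sum_{i=1}^m|a_i\cdot x|^p\le1\Big\}.
\]
Up to a linear map, the bodies $K_p(A)$ with $A$ of rank $n$ are all the $n$-dimensional central sections of the $\ell_p^m$ ball. The body $K_1(A)$ is the polar of the zonotope $\sum_i[-a_i,a_i]$ and can have exponentially many facets. We write $\gamma$ for the standard Gaussian measure and $N$ for the bit length of the input. All constants may depend on $p$.

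\begin{problem}[Volume]
Given $A$ of rank $n$ and $\eps\in(0,1)$, deterministically compute $\vol(K_p(A))$ to within a factor $1\pm\eps$.
\end{problem}

\begin{problem}[Gaussian Volume]
Given $A$ and $\eps\in(0,1)$, deterministically compute $\gamma(K_p(A))$ to within a factor $1\pm\eps$.
\end{problem}

Our main result solves the first problem in quasi-polynomial time.

\begin{theorem}\label{thm:volume}
Fix a rational $p\in(0,2)$. There is a deterministic algorithm that, given $\eps\in(0,1)$ and rational matrices $A$ and $Q\succeq0$ with $Q+A^TA\succ0$, approximates
\[
Z=\int_{\R^n}\exp\big(-x^TQx-\|Ax\|_p^p\big)\,dx
\]
to within a factor $1\pm\eps$ in time $\exp(O(\log^6(N/\eps)))$. In particular, $\vol(K_p(A))$ can be approximated to within a factor $1\pm\eps$ in this time for every $A$ of rank $n$.
\end{theorem}

The theorem also applies to a family of polytopes with few facets and arbitrary codimension.

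\begin{corollary}\label{cor:polytope}
For every rational matrix $B$ with $m$ columns, the volume, in its affine hull, of
\[
P(B)=\Big\{(y,z)\in\R^{2m}:\ y,z\ge0,\ By=Bz,\ \sum_i(y_i+z_i)\le1\Big\}
\]
can be approximated deterministically to within a factor $1\pm\eps$ in time $\exp(O(\log^6(N/\eps)))$.
\end{corollary}

If $B$ is the signed incidence matrix of an arbitrary graph, then $P(B)$ is the polytope of circulations of total flow at most one, where every edge may be used in both directions.

For the second problem we need convexity and a fixed accuracy.

\begin{theorem}\label{thm:gaussian}
Fix a rational $p\in[1,2)$ and $\eps\in(0,1)$. There is a deterministic algorithm that approximates $\gamma(K_p(A))$ to within a factor $1\pm\eps$, for every rational $A$, in time $\exp(O(\log^6N))$. The implied constant depends on $p$ and $\eps$.
\end{theorem}

The error is relative even when the measure is exponentially small, and the body need not contain the unit ball.

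These results come from a Markov chain that we call the \emph{scale walk}. Its state $t\in\R^m$ specifies the centered Gaussian with density proportional to $\exp(-x^TQx-\sum_ie^{t_i}(a_i\cdot x)^2)$. A \emph{sweep} resamples $t_1,\ldots,t_m$ in turn, using a noise vector $\xi\in\R^m$; see Figure~\ref{algo:sweep}. The main ingredient is the following bound.

\begin{theorem}\label{thm:mixing}
For every $p\in(0,2)$ there is $\kappa<1$ such that, for all $A$ and $Q\succeq0$ with $Q+A^TA\succ0$, and all $t,t',\xi\in\R^m$,
\[
\|{\bf Sweep}(t,\xi)-{\bf Sweep}(t',\xi)\|_\infty\le\kappa\,\|t-t'\|_\infty .
\]
\end{theorem}

As a by-product we get a randomized sampler that needs neither rounding nor a warm start.

\begin{theorem}\label{thm:sampling}
Fix $p\in(0,2)$. For $A$ of rank $n$, a random point within total variation distance $\eps$ of the uniform distribution on $K_p(A)$ can be generated with $O(mn^2\log(2m/\eps))$ real arithmetic operations. Here a draw from one of the one-dimensional densities (\ref{eq:fc}) counts as one operation.
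\end{theorem}

All of our sections pass through the center of the ball. Affine sections of the cross-polytope include every polytope, and we do not obtain a quasi-polynomial algorithm for those.

Several of our tools are known. The formula for the volume of a section as the expectation of a power of a determinant is due to Nayar and Tkocz \cite{NT}, following Eskenazis, Nayar and Tkocz \cite{ENT}; see \cite{APS} for the whole range $0<p<2$. The same change of variables is used for gradient fields in statistical physics \cite{BK,BS}. Deducing unimodality from Kanter's representation of stable laws is an idea of Simon \cite{SimonShort}. Our sample space, a sum of Gaussian vectors of bounded independence, is Kane's \cite{Kane}. Extending a real contraction to a complex neighborhood is a familiar step in proofs of zero-freeness \cite{PR}, and a different way of derandomizing Gibbs samplers, for sparse systems, appears in \cite{FGWWY}. What is new here is Theorem~\ref{thm:mixing} and its algorithmic consequences.

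\section{Overview of results and techniques}

Let $\alpha=p/2$, and let $S>0$ be the stable random variable with $\E e^{-zS}=e^{-z^\alpha}$ for $z\ge0$. Write $q=e^{-u}$ for the density of $\log S$. Then $e^{-|s|^p}=\int\exp(-e^ts^2)q(t)\,dt$. We apply this identity to every row of $A$. With
\[
M(t)=Q+\sum_{i=1}^me^{t_i}a_ia_i^T,
\]
the integrand of $Z$ becomes $\int\exp(-x^TM(t)x)\prod_iq(t_i)\,dt$, and so
\begin{equation}\label{eq:mixture}
Z=\pi^{n/2}\int_{\R^m}\det M(t)^{-1/2}\prod_{i=1}^mq(t_i)\,dt .
\end{equation}
Let $\nu$ be the probability measure on $\R^m$ whose density is proportional to the integrand in (\ref{eq:mixture}). If $t\sim\nu$ and $x\sim{\cal N}(0,\frac12M(t)^{-1})$, then $x$ has density proportional to $\exp(-x^TQx-\|Ax\|_p^p)$.

Under $\nu$, the coordinate $t_i$ depends on the other coordinates through a single number $c_i(t)\in[-\infty,\infty)$, defined by
\begin{equation}\label{eq:cavity}
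e^{c_i(t)}=\min\Big\{x^TQx+\sum_{j\ne i}e^{t_j}(a_j\cdot x)^2:\ a_i\cdot x=1\Big\}.
\end{equation}
By Lemma~\ref{lem:cavity} below, its conditional density is $f_{c_i(t)}$, where
\begin{equation}\label{eq:fc}
f_c(s)\ \propto\ q(s)\,(e^s+e^c)^{-1/2},\qquad s\in\R .
\end{equation}
Let $F_c$ be the distribution function of $f_c$, let $\Phi$ be that of the standard Gaussian, and put
\[
T(c,\xi)=F_c^{-1}(\Phi(\xi)).
\]
The scale walk is the systematic-scan Gibbs sampler for $\nu$, implemented with this map. When $\xi$ is a standard Gaussian vector, a sweep preserves $\nu$.

\begin{figure}[h]
\fbox{\parbox{0.97\textwidth}{
{\bf Sweep}$(t,\xi)$: current state $t\in\R^m$, noise $\xi\in\R^m$.
\begin{enumerate}
\item For $i=1,\ldots,m$, set $t_i\leftarrow T(c_i(t),\xi_i)$.
\item Return $t$.
\end{enumerate}
}}
\caption{One sweep of the scale walk}
\label{algo:sweep}
\end{figure}

\subsection{Outline of sampling algorithm and analysis}

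The matrix enters a sweep only through the functions $c_i$. These are $1$-Lipschitz in the maximum norm, however degenerate the rows of $A$ may be. Theorem~\ref{thm:mixing} therefore reduces to the one-dimensional inequality $|\partial_cT|\le\kappa<1$.

To see where this comes from, suppose that we translate both factors in (\ref{eq:fc}) at unit speed. Then every quantile moves at unit speed. The second factor contributes $\partial_cT$ to this motion, so it is enough to show that $q$ contributes a positive share. Logconcavity of $q$ would give a nonnegative share, but $q$ is not logconcave when $p>1$ \cite{SimonMSU}. We show that a weaker property is sufficient, namely that $e^{-rs}q(s)$ is unimodal for $0\le r\le1$, together with an exponential right tail. Some hypothesis on the mixing law is needed: mixtures of two Gaussians can have a phase transition \cite{BK}.

\subsection{Outline of volume algorithm and analysis}

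As in \cite{CV14}, we start from a very narrow Gaussian and flatten it. That is, we replace $Q$ by $Q+\beta I$ and decrease $\beta$. The derivative of $\log Z$ along this path is the expectation of a bounded function of $t\sim\nu$, which we could estimate by running logarithmically many sweeps.

To remove the randomness, we view the result of these sweeps as a function $\Psi$ of all the noise. Since the contraction holds for every noise sequence, it survives small complex perturbations. As a result, $\Psi$ is holomorphic and bounded on a polydisc of inverse polylogarithmic radius around every typical point. We write the noise as a sum of polylogarithmically many small pieces. As a function of any one piece, $\Psi$ is close to a polynomial of logarithmic degree, so that piece needs only logarithmic independence. The whole computation then uses polylogarithmically many random bits, and we try all their values.

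The Gaussian volume is recovered from these integrals by inverting a one-dimensional Laplace transform at its saddle point.

\subsection{Preliminaries}

The letters $C,C_1,\ldots$ denote large constants and $c_0,c_1,\ldots$ small positive constants, all depending only on $p$. The value of $C$ may change from line to line. We call a function \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to the right of it.

We use three classical facts. Put $b=(1-\alpha)/\alpha$. First, by Kanter's formula \cite{Kanter}, $\log S$ has the law of $w(U)-b\log{\cal E}$, where $U$ is uniform on $(0,\pi)$, $\cal E$ is an independent standard exponential variable, and
\begin{equation}\label{eq:kanter}
w(y)=\log\sin(\alpha y)+b\log\sin((1-\alpha)y)-\alpha^{-1}\log\sin y .
\end{equation}
Second \cite[XVII.6]{Feller},
\begin{equation}\label{eq:series}
q(s)=\frac1\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}\,\Gamma(k\alpha+1)\sin(k\pi\alpha)\,e^{-k\alpha s}.
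\end{equation}
Third, the convolution of a logconcave density with a unimodal density is unimodal \cite{Ibragimov}.

\begin{lemma}\label{lem:stable}
Let $g(s)=b^{-1}\exp(-s/b-e^{-s/b})$ and $W=w(U)$.
\begin{enumerate}
\item[(a)] $q(s)=\E\,g(s-W)$, and $W$ is bounded below. In particular, $q$ is smooth and positive.
\item[(b)] For $0\le r\le1$, the function $e^{-rs}q(s)$ is bounded, integrable and unimodal, and $e^{-rs}q'(s)$ is integrable.
\item[(c)] There are $s_-,s_+$ such that $u'\le-1$ on $(-\infty,s_-]$ and $u'\ge\alpha/2$ on $[s_+,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,\pi)$ we have $\log\sin y=\log y-\sum_{k\ge1}d_ky^{2k}$, where $d_k=\zeta(2k)/(k\pi^{2k})>0$. The terms in $\log y$ cancel in (\ref{eq:kanter}), which leaves
\[
w(y)=w_0+\frac1\alpha\sum_{k\ge1}d_k\big(1-\alpha^{2k+1}-(1-\alpha)^{2k+1}\big)y^{2k}
\]
for a constant $w_0$. All coefficients in the sum are positive, so $w$ is increasing and convex. Hence $W\ge w_0$, and $W$ has a nonincreasing density $h$ on $(w_0,\infty)$. Since $g$ is the density of $-b\log{\cal E}$, part (a) follows.

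The function $e^{-rs}q(s)$ is the convolution of $e^{-rs}g(s)$ with $e^{-rs}h(s)$. The first of these is bounded, integrable and logconcave. The second is integrable, vanishes to the left of $w_0$, and is nonincreasing to the right of it. Also, $e^{-rs}g'(s)$ is integrable. This gives (b).

For (c), let $s_-$ be a mode of $e^{-s}q(s)$. By (\ref{eq:series}), $q$ is a convergent power series in $e^{-\alpha s}$ whose leading term is linear. Hence $u'(s)\to\alpha$ as $s\to\infty$.
\end{proof}

We set $f_\infty=q$ and let $F_\infty$ be its distribution function. Note that $f_{-\infty}\propto e^{-s/2}q(s)$. The ratio $f_c/f_\infty$ is nonincreasing and $f_c/f_{-\infty}$ is nondecreasing, so
\begin{equation}\label{eq:sandwich}
F_\infty\le F_c\le F_{-\infty}\qquad\mbox{for every }c .
\end{equation}

\begin{lemma}\label{lem:cavity}
Under $\nu$, the conditional density of $t_i$ given the other coordinates is $f_{c_i(t)}$. Either $c_i$ is identically $-\infty$, or it is finite and $|c_i(t)-c_i(t')|\le\|t-t'\|_\infty$ for all $t,t'$.
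\end{lemma}

\begin{proof}
The minimum of $x^TM(t)x$ subject to $a_i\cdot x=1$ is $1/(a_i^TM(t)^{-1}a_i)$. Comparing with (\ref{eq:cavity}),
\begin{equation}\label{eq:schur}
a_i^TM(t)^{-1}a_i=\frac1{e^{t_i}+e^{c_i(t)}} .
\end{equation}
Hence $\partial_{t_i}\log\det M=e^{t_i}/(e^{t_i}+e^{c_i})$. As $c_i$ does not depend on $t_i$, the determinant is proportional to $e^{t_i}+e^{c_i}$ as a function of $t_i$. This proves the first claim. Replacing $t$ by $t'$ multiplies the objective in (\ref{eq:cavity}), at every $x$, by a factor between $e^{-\|t-t'\|_\infty}$ and $e^{\|t-t'\|_\infty}$. This proves the second.
\end{proof}

\section{Algorithm}

For $\beta>0$, let $Z_\beta$, $M_\beta$ and $\nu_\beta$ denote $Z$, $M$ and $\nu$ with $Q+\beta I$ in place of $Q$. Define
\[
R_\beta(t)=\frac\beta2\,\tr\,M_\beta(t)^{-1}\in[0,n/2].
\]
Differentiating (\ref{eq:mixture}) gives
\begin{equation}\label{eq:cooling}
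\frac{d\log Z_\beta}{d\log\beta}=-\E_{\nu_\beta}R_\beta .
\end{equation}
For an integer $\ell$ and $\xi\in\R^{m\ell}$, start at $t=0$ and perform $\ell$ sweeps for $\nu_\beta$, using consecutive blocks of $\xi$ as noise. Let $\Psi_\beta(\xi)$ be the value of $R_\beta$ at the final state. The algorithm in Figure~\ref{algo:volume} averages $\Psi_\beta$ over an explicit list of noise vectors and integrates (\ref{eq:cooling}).

\begin{figure}[h]
\fbox{\parbox{0.97\textwidth}{
{\bf Integrate}$(A,Q,\eps)$\\[4pt]
{\bf Initialize:} $H=\lceil N^{C_1}+C_1\log(2/\eps)\rceil$, \ $J=\lceil16Hn^2/\eps\rceil$, \ $\ell=\lceil C_2\log(N/\eps)\rceil$, \ $L=\lceil C_3\ell^4\rceil$.\\[4pt]
{\bf List the noise vectors:} Fix distinct elements $z_1,\ldots,z_{m\ell}$ of the field $\mathbb{F}_{2^\ell}$, and identify this field with $\{0,\ldots,2^\ell-1\}$. For every $L$-tuple $(P_1,\ldots,P_L)$ of polynomials of degree less than $\ell$ over the field, put in the list $\Xi$ the vector with coordinates
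\[
\xi_j=\frac1{\sqrt L}\sum_{k=1}^L\Phi^{-1}\Big(\frac{P_k(z_j)+1/2}{2^\ell}\Big).
\]
{\bf Anneal:}
\begin{enumerate}
\item For $i=1,\ldots,2HJ$, let $\beta_i=\exp(H-i/J)$ and compute the average $\widehat R_i$ of $\Psi_{\beta_i}(\xi)$ over $\xi\in\Xi$. Vectors with $\|\xi\|_\infty>2\sqrt\ell$ may be counted as $0$.
\item Return $\exp\big(\frac n2(\log\pi-H)+\frac1J\sum_i\widehat R_i\big)$.
\end{enumerate}
}}
\caption{Deterministic integration algorithm}
\label{algo:volume}
\end{figure}

The list has $2^{L\ell^2}=2^{O(\ell^6)}$ entries. The number of phases, and the cost of one entry in one phase, are polynomial in $N/\eps$.

\section{Contraction}

This section contains the one-dimensional inequality on which the rest of the paper depends.

\begin{lemma}\label{lem:contraction}
There is $\theta>0$, depending only on $p$, such that for all real $c,s,\xi$,
\[
f_c(s)\ge\theta F_c(s)(1-F_c(s))\qquad\mbox{and}\qquad0\le\partial_cT(c,\xi)\le\kappa:=\frac1{1+2\theta}.
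\]
\end{lemma}

\begin{proof}
Fix $c$ and write $f=f_c$ and $F=F_c$. Let $\sigma(s)=e^s/(e^s+e^c)$ and $r=\frac12\int\sigma f\in[0,\frac12]$. From (\ref{eq:fc}),
\[
\partial_s\log f=-u'-\frac\sigma2,\qquad\partial_c\log f=\frac\sigma2-r .
\]
Define
\[
I_1(s)=\int_s^\infty\Big(\frac\sigma2-r\Big)f,\qquad I_2(s)=\int_s^\infty(u'+r)f .
\]
By Lemma~\ref{lem:stable}(b), these integrals converge absolutely and $f$ vanishes at $\pm\infty$. Integrating $-f'$ over $[s,\infty)$ gives $f=I_1+I_2$. Since $I_1(-\infty)=0$, also $I_2(-\infty)=0$. Moreover $\partial_cF=-I_1$. Differentiating the equation $F_c(T)=\Phi(\xi)$, we get
\begin{equation}\label{eq:share}
\partial_cT(c,\xi)=\frac{I_1(s)}{I_1(s)+I_2(s)}\qquad\mbox{at }s=T(c,\xi).
\end{equation}

The number $I_1(s)$ is the covariance, under $f$, of $\sigma/2$ and the indicator of $[s,\infty)$. It equals $F(s)(1-F(s))$ times the difference between the conditional means of $\sigma/2$ on the two sides of $s$. As $\sigma$ is increasing with values in $[0,1]$,
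\begin{equation}\label{eq:I1}
0\le I_1\le\tfrac12F(1-F).
\end{equation}

To bound $I_2$, let $s^*$ be a mode of $e^{-rs}q(s)$. By Lemma~\ref{lem:stable}(b), $u'+r\le0$ to the left of $s^*$ and $u'+r\ge0$ to the right of it. If $s\ge s^*$, the integrand of $I_2(s)$ is nonnegative, and Lemma~\ref{lem:stable}(c) gives
\[
I_2(s)\ge\frac\alpha2\min\{1-F(s),\,1-F(s_+)\}\ge\frac\alpha2(1-F(s_+))(1-F(s)).
\]
If $s\le s^*$, we use $I_2(-\infty)=0$ to write $I_2(s)=\int_{-\infty}^s(-u'-r)f$. Here $-u'-r$ is nonnegative, and it is at least $1/2$ to the left of $s_-$. So
\[
I_2(s)\ge\frac12\min\{F(s),\,F(s_-)\}\ge\frac12F(s_-)F(s).
\]
By (\ref{eq:sandwich}), in both cases $I_2\ge\theta F(1-F)$, where
\[
\theta=\min\Big\{\frac\alpha2\big(1-F_{-\infty}(s_+)\big),\ \frac12F_\infty(s_-)\Big\}>0 .
\]
The lemma follows from this bound, $f=I_1+I_2$, (\ref{eq:share}) and (\ref{eq:I1}).
\end{proof}

\section{Sampling}

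\subsection{Mixing from any start}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Run the two sweeps side by side, and let $\Delta=\|t-t'\|_\infty$ at the start. Suppose that the states are within $\Delta$ of each other just before coordinate $i$ is updated. If $c_i$ is identically $-\infty$, the two new values coincide. Otherwise they differ by at most $\kappa\Delta$, by Lemmas~\ref{lem:cavity} and~\ref{lem:contraction}. So the states stay within $\Delta$ throughout the sweep, and at its end every coordinate differs by at most $\kappa\Delta$.
\end{proof}

\begin{corollary}\label{cor:coupling}
Let $t^{(k)}$ be the state after $k$ sweeps from $t=0$ with independent standard Gaussian noise. It can be coupled with $\tilde t\sim\nu$ so that $\E\|t^{(k)}-\tilde t\|_\infty\le Cm\kappa^k$.
\end{corollary}

\begin{proof}
Run a second copy of the walk with the same noise, started from an independent sample of $\nu$. It has law $\nu$ after every sweep. The densities $f_{\pm\infty}$ have finite first moments by Lemma~\ref{lem:stable}(c). So Lemma~\ref{lem:cavity} and (\ref{eq:sandwich}) give $\E_\nu|t_i|\le C$ for every $i$, and the expected initial distance is at most $Cm$. Now apply Theorem~\ref{thm:mixing}.
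\end{proof}

\subsection{Complexity of sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Take $Q=0$, perform $k$ sweeps, and draw $x\sim{\cal N}(0,\frac12M(t^{(k)})^{-1})$. If $\|t-t'\|_\infty=\Delta$, then $e^{-\Delta}M(t)\preceq M(t')\preceq e^\Delta M(t)$. By Pinsker's inequality, the two Gaussians are then within total variation distance $C\sqrt n\,\Delta$. By Corollary~\ref{cor:coupling}, $k=O(\log(2m/\eps))$ sweeps bring the law of $x$ within $\eps$ of the density proportional to $\exp(-\|Ax\|_p^p)$.

Output $V^{1/n}x/\|Ax\|_p$, with $V$ uniform on $[0,1]$. Integration in polar coordinates shows that this map sends that density to the uniform distribution on $K_p(A)$.

We maintain $M(t)^{-1}$ by rank-one updates and read $c_i$ from (\ref{eq:schur}), at a cost of $O(n^2)$ per coordinate. The initial inversion and the final Gaussian draw cost $O(mn^2)$.
\end{proof}

\section{Analysis of volume algorithm}

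The proof of Theorem~\ref{thm:volume} has three parts:
\begin{enumerate}
\item The function $\Psi_\beta$ has a bounded holomorphic extension around every typical noise vector.
\item Any such function has nearly the same average over $\Xi$ as over the Gaussian distribution.
\item The errors from the annealing and from finite precision are small.
\end{enumerate}
We then deduce Theorem~\ref{thm:gaussian}.

\subsection{Holomorphic extension}

We first extend the two maps that make up a step of the walk.

\begin{lemma}\label{lem:matrix}
Let $\beta>0$ and $t\in\R^m$. The functions $c_i$ (for $Q+\beta I$) and $R_\beta$ extend holomorphically to $\{t+z:z\in\mathbb{C}^m,\ \|z\|_\infty<1/4\}$. On this set,
\[
|c_i(t+z)-c_i(t)|\le\|z\|_\infty+C\|z\|_\infty^2,\qquad|R_\beta(t+z)|\le n .
\]
\end{lemma}

\begin{proof}
Let $G(t)$ be either $M_\beta(t)$ or $M_\beta(t)$ with its $i$th term omitted. In both cases $G(t)\succ0$. Put $v_j=e^{t_j/2}G(t)^{-1/2}a_j$ for the indices $j$ that occur in $G$, so that $\sum_jv_jv_j^T\preceq I$. Then
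\[
G(t+z)=G(t)^{1/2}(I+D)G(t)^{1/2},\qquad D=\sum_j(e^{z_j}-1)v_jv_j^T,
\]
and the operator norm of $D$ is at most $d=e^{\|z\|_\infty}-1<1/3$. For every real $a\ne0$, therefore,
\[
\Big|\frac{a^TG(t+z)^{-1}a}{a^TG(t)^{-1}a}-1\Big|\le\frac d{1-d}<\frac12 .
\]
With the $i$th term omitted we have $c_i=-\log(a_i^TG^{-1}a_i)$, and the first bound follows. For the second, take $G=M_\beta$ and sum over the coordinate vectors $a$.
\end{proof}

\begin{lemma}\label{lem:quantile}
Let $\ell\ge1$, and let $c,\xi$ be real with $|\xi|\le\sqrt\ell$. Then $T$ extends holomorphically to the points $(c+v,\xi+z)$ with $|v|<c_0/\ell$ and $|z|<c_0\ell^{-3/2}$, and there
\[
|T(c+v,\xi+z)-T(c,\xi)|\le\kappa|v|+C\ell|v|^2+C\sqrt\ell\,|z| .
\]
\end{lemma}

\begin{proof}
Let $s=T(c,\xi)$ and $\omega=F_c(s)(1-F_c(s))=\Phi(\xi)\Phi(-\xi)$. By Lemma~\ref{lem:contraction},
\begin{equation}\label{eq:lower}
f_c(s)\ge\theta\omega\ge e^{-C\ell}.
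\end{equation}
For every real $x$, the factor $(1+e^c)^{1/2}(e^x+e^c)^{-1/2}$ lies between $1$ and $e^{-x/2}$. Hence $f_c(s)\le C\max\{1,e^{-s/2}\}q(s)$. Since $q(s)$ and $e^{-s}q(s)$ are bounded, $f_c(s)\le C\sqrt{q(s)}$. Thus
\begin{equation}\label{eq:qlower}
q(s)\ge e^{-C\ell}.
\end{equation}

Next we show that $q$ varies little on a complex disc around $s$. For real $x$, put $\eta=e^{-x/b}$. For complex $y$ with $|y|\le b/3$,
\[
\frac{g(x+y)}{g(x)}=\exp\big(-y/b-\eta(e^{-y/b}-1)\big),\qquad|g(x+y)|\le C\eta e^{-\eta/2}.
\]
In particular, $q(s+y)=\E\,g(s+y-W)$ is holomorphic for $|y|<b/3$. By (\ref{eq:qlower}), there is $\Lambda=O(\ell)$ such that $g(x)$ and $|g(x+y)|$ are both at most $q(s)/40$ whenever $\eta>\Lambda$. Let $y_0=c_1/\ell$ with $c_1$ small. When $\eta\le\Lambda$ and $|y|\le y_0$, the ratio above is within $1/20$ of $1$. Averaging over $x=s-W$ gives
\[
|q(s+y)/q(s)-1|\le1/10\qquad\mbox{for }|y|\le y_0 .
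\]

The ratio $(e^{x+y}+e^{c+v})/(e^x+e^c)$ is a convex combination of $e^y$ and $e^v$. It is therefore $1+O(|y|+|v|)$, uniformly in real $x$ and $c$. So for $|v|\le y_0$, formula (\ref{eq:fc}) defines a function $f_{c+v}$ of integral one, holomorphic in $v$, with $f_{c+v}(x)=f_c(x)(1+O(|v|))$ for all real $x$. Integrating over the side of $s$ that has less mass, we get
\[
|F_{c+v}(s)-F_c(s)|\le C|v|\,\omega .
\]
If $c_1$ is small enough, we also have $|f_{c+v}(s+y)/f_c(s)-1|\le1/2$ for $|y|,|v|\le y_0$. Finally, $\Phi'(\xi)\le(1+|\xi|)\Phi(-|\xi|)$, so for $|z|\le\ell^{-1/2}$,
\[
|\Phi(\xi+z)-\Phi(\xi)|\le C|z|\,\Phi'(\xi)\le C\sqrt\ell\,|z|\,\omega .
\]

Define $F_{c+v}(s+y)=F_{c+v}(s)+\int_0^yf_{c+v}(s+y')\,dy'$. The last three estimates and (\ref{eq:lower}) give
\[
\Big|\frac{F_{c+v}(s+y)-\Phi(\xi+z)}{f_c(s)}-y\Big|\le\frac{|y|}2+C|v|+C\sqrt\ell\,|z| .
\]
If $c_0$ is small enough, the right side is less than $y_0$ on the circle $|y|=y_0$. By Rouch\'e's theorem, the equation $F_{c+v}(s+y)=\Phi(\xi+z)$ has exactly one root $y(v,z)$ in $|y|<y_0$, and it is simple. The root is therefore holomorphic in $(v,z)$. For real $(v,z)$ it is real, by uniqueness, and so equals $T(c+v,\xi+z)-s$.

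Since $|y(v,z)|<y_0$ and $y(0,0)=0$, the Schwarz lemma in each variable gives
\[
|y(v,z)-y(v,0)|\le\frac{2y_0|z|}{c_0\ell^{-3/2}},\qquad|y(v,0)-v\,\partial_cT(c,\xi)|\le\frac{2y_0|v|^2}{(c_0/\ell)^2}.
\]
Together with $|\partial_cT|\le\kappa$, this proves the lemma.
\end{proof}

The walk makes $m\ell$ updates. The strict contraction keeps the radius of the extension from deteriorating as these updates are composed.

\begin{lemma}\label{lem:holomorphic}
There is $\rho=\Omega(\ell^{-3/2})$, independent of $A$, $Q$ and $\beta$, with the following property. Around every $\xi\in\R^{m\ell}$ with $\|\xi\|_\infty\le\sqrt\ell$, the function $\Psi_\beta$ extends holomorphically to the polydisc of radius $\rho$, and $|\Psi_\beta|\le n$ on this polydisc.
\end{lemma}

\begin{proof}
Let $r=c_2/\ell$. Compare the real run with noise $\xi$ and the complex run with noise $\xi+z$, where $\|z\|_\infty<\rho$. We claim that after every update the complex state is well defined, holomorphic in $z$, and within $r$ of the real state in the maximum norm. This holds at the start. If it holds before an update, then by Lemma~\ref{lem:matrix} the two values of $c_i$ differ by at most $r+Cr^2$, which is less than $c_0/\ell$ for small $c_2$. By Lemma~\ref{lem:quantile}, the two new coordinates differ by at most
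\[
\kappa r+C\ell r^2+C\sqrt\ell\,\rho .
\]
Choose $c_2$ so small that $Cc_2\le(1-\kappa)/2$, and put $\rho=(1-\kappa)r/(2C\sqrt\ell)$. The bound is then at most $r$, which proves the claim. One more application of Lemma~\ref{lem:matrix} gives $|\Psi_\beta(\xi+z)|\le n$.
\end{proof}

\subsection{Removing the randomness}

Fix $C_3$ so that $L\ge16\ell/\rho^2$.

\begin{lemma}\label{lem:fool}
Let $Y_1,\ldots,Y_L$ be independent random vectors in $\R^{m\ell}$, each with $\ell$-wise independent standard Gaussian coordinates. Let $G$ be a standard Gaussian vector in $\R^{m\ell}$. Then
\[
\Big|\E\Psi_\beta\Big(\frac{Y_1+\cdots+Y_L}{\sqrt L}\Big)-\E\Psi_\beta(G)\Big|\le8Lnm\ell\,e^{-\ell/2}.
\]
\end{lemma}

\begin{proof}
We replace the $Y_k$ by fully independent Gaussian vectors, one at a time. In one replacement the argument of $\Psi_\beta$ is $\xi+Y/\sqrt L$, where $Y$ is the vector being replaced and $\xi$ is independent of $Y$. Each coordinate of $\xi$ is a centered Gaussian of variance at most one. So $\Pr(\|\xi\|_\infty>\sqrt\ell)\le2m\ell e^{-\ell/2}$, and this event contributes at most $2nm\ell e^{-\ell/2}$ to the difference.

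Now fix $\xi$ with $\|\xi\|_\infty\le\sqrt\ell$, and put $s=\|Y\|_\infty/(\rho\sqrt L)$. Let $P(Y)$ be the sum of the terms of degree less than $\ell$ in the Taylor expansion of $Y\mapsto\Psi_\beta(\xi+Y/\sqrt L)$. By Lemma~\ref{lem:holomorphic} and Cauchy's estimate on the complex line through $Y$, the homogeneous term of degree $j$ has modulus at most $ns^j$.

If $s\le1/2$, the Taylor remainder is at most $2ns^\ell$. If $s>1/2$, we use that $0\le\Psi_\beta\le n$ at all real points, and that $\sum_{j<\ell}s^j\le2(2s)^\ell$. In both cases,
\[
|\Psi_\beta(\xi+Y/\sqrt L)-P(Y)|\le3n(2s)^\ell .
\]
Both before and after the replacement, $\E\|Y\|_\infty^\ell\le m\ell\cdot\ell^{\ell/2}$, and so $\E(2s)^\ell\le m\ell\,2^{-\ell}$. The replacement does not change $\E P(Y)$, since every monomial of $P$ involves fewer than $\ell$ coordinates. One replacement therefore costs at most $2nm\ell e^{-\ell/2}+6nm\ell\,2^{-\ell}$, and there are $L$ of them.
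\end{proof}

\begin{lemma}\label{lem:estimate}
If $C_2$ is large enough, then $|\widehat R_i-\E_{\nu_{\beta_i}}R_{\beta_i}|\le\eps/(32H)$ for every $i$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_i$. The function $\log R_\beta$ is $1$-Lipschitz in the maximum norm and $R_\beta\le n/2$, so $R_\beta$ is $(n/2)$-Lipschitz. Corollary~\ref{cor:coupling} gives
\[
|\E\Psi_\beta(G)-\E_{\nu_\beta}R_\beta|\le Cnm\kappa^\ell .
\]

Choose the polynomials $P_1,\ldots,P_L$ uniformly at random, and let $\xi$ be the corresponding entry of $\Xi$. The values of each $P_k$ at distinct points are $\ell$-wise independent and uniform. Define $\xi'$ like $\xi$, but replace each offset $1/2$ by its own independent uniform variable in $(0,1)$. Then $\xi'$ has the form required in Lemma~\ref{lem:fool}.

Outside an event of probability $O(Lm\ell\,2^{-\ell/2})$, we have $\|\xi'\|_\infty\le\sqrt\ell$, and all arguments of $\Phi^{-1}$ in $\xi$ and $\xi'$ lie in $[2^{-\ell/2},1-2^{-\ell/2}]$. On this interval the derivative of $\Phi^{-1}$ is $O(2^{\ell/2})$, so $\|\xi-\xi'\|_\infty=O(\sqrt L\,2^{-\ell/2})$. In particular, $\xi$ is not discarded. By Lemma~\ref{lem:holomorphic} and the Schwarz lemma,
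\[
|\Psi_\beta(\xi)-\Psi_\beta(\xi')|\le2n\|\xi-\xi'\|_\infty/\rho .
\]

Adding these errors to that of Lemma~\ref{lem:fool}, we get a total of $nm\,\ell^{O(1)}e^{-\Omega(\ell)}$, with constants that do not depend on $C_2$. This is at most $\eps/(32H)$ when $C_2$ is large.
\end{proof}

\subsection{Accuracy of computation}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
\emph{The ends of the schedule.} Let $V(x)=x^TQx+\|Ax\|_p^p$. The eigenvalues of $Q+A^TA$ lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$, and $\|Ax\|_2\le\|Ax\|_p\le m^{1/p}\|Ax\|_2$. So there is $\Lambda=2^{N^{O(1)}}$ with
\[
\Lambda^{-1}\min\{\|x\|_2^2,\|x\|_2^p\}\le V(x)\le\Lambda(\|x\|_2^2+\|x\|_2^p).
\]
It follows that $Z^{-1}\int\|x\|_2^2e^{-V}\le2^{N^{O(1)}}$. Using $e^{-y}\ge1-y$, we obtain
\[
1-2^{N^{O(1)}}\beta\le\frac{Z_\beta}Z\le1,\qquad\mbox{and for }\beta\ge1,\qquad1-2^{N^{O(1)}}\beta^{-p/2}\le\frac{Z_\beta}{(\pi/\beta)^{n/2}}\le1 .
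\]
For large $C_1$, therefore, $\log Z_{e^{-H}}$ is within $\eps/8$ of $\log Z$, and $\log Z_{e^H}$ is within $\eps/8$ of $\frac n2(\log\pi-H)$.

\emph{The Riemann sum.} We have $R_\beta=\frac12\sum_j\beta/(\beta+\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $M(t)$. So $0\le\partial R_\beta/\partial\log\beta\le n/8$. The derivative of $\E_{\nu_\beta}R_\beta$ with respect to $\log\beta$ is the expectation of this quantity minus the variance of $R_\beta$, and so has modulus at most $n^2$. Replacing the integral of (\ref{eq:cooling}) over $[-H,H]$ by its Riemann sum costs at most $2Hn^2/J\le\eps/8$.

\emph{Finite precision.} We evaluate each $\Psi_\beta(\xi)$, for $\|\xi\|_\infty=O(\sqrt\ell)$, to within $\eps/(32H)$. If every update is computed to within $\delta$, then Lemmas~\ref{lem:cavity} and~\ref{lem:contraction} show by induction that the state is always within $\delta/(1-\kappa)$ of the exact one. So $\delta=e^{-O(\ell)}$ suffices. By (\ref{eq:qlower}) and Lemma~\ref{lem:stable}(c), all coordinates of the state are $O(\ell)$.

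Rounding $\beta$ and the $e^{t_j}$ to rationals with relative error $O(\delta)$ changes $c_i$ and $\log R_\beta$ by $O(\delta)$. After this rounding, $e^{c_i}$ and $R_\beta$ are given by exact linear algebra on numbers of polynomial length.

By Lemma~\ref{lem:contraction}, $\log(F_c/(1-F_c))$ has derivative at least $\theta$. So $T(c,\xi)$ can be found by bisection from values of $F_c$ and $\Phi(\xi)$ accurate to $e^{-O(\ell)}$. Now
\[
F_c(s)=\frac{\E\big(\chi(S)\,1_{\{\log S\le s\}}\big)}{\E\chi(S)},\qquad\chi(S)=\Big(\frac{1+e^c}{S+e^c}\Big)^{1/2},
\]
and the denominator is at least $\E\min\{1,S^{-1/2}\}$. In Kanter's formula, both integrands are monotone in each of the uniform variables $U$ and $e^{-{\cal E}}$, and are at most $C(1+{\cal E}^{b/2})$. Riemann sums with $e^{O(\ell)}$ points thus give the required accuracy. One evaluation of $\Psi_\beta$ takes time polynomial in $N/\eps$.

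\emph{Conclusion.} By Lemma~\ref{lem:estimate} and the precision just obtained, each computed $\widehat R_i$ has error at most $\eps/(16H)$. These errors contribute at most $\eps/8$ to the exponent. The total error in $\log Z$ is at most $\eps/2$, and the running time is $2^{O(\ell^6)}$. Finally, when $Q=0$, polar coordinates give $Z=\Gamma(1+n/p)\,\vol(K_p(A))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polytope}]
Let $n=\dim\ker B$. If $n=0$, then $P(B)$ is a simplex. Otherwise let the columns of $A$ be a rational basis of $\ker B$; zero rows of $A$ do not affect $K_1(A)$. The map $(y,z)\mapsto(s,r)=(y-z,y+z)$ is $\sqrt2$ times an isometry. It sends $P(B)$ to the set where $s\in\ker B$, $r_i\ge|s_i|$ and $\sum_ir_i\le1$. The fiber of this set over $s$ has volume $(1-\|s\|_1)_+^m/m!$. Integrating over $s$,
\[
\vol_{n+m}(P(B))=2^{-(n+m)/2}\,\frac{n!}{(n+m)!}\,\sqrt{\det A^TA}\ \vol(K_1(A)).
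\]
Now apply Theorem~\ref{thm:volume} with $p=1$.
\end{proof}

\subsection{Gaussian volume}

We use two further standard facts. First \cite[Section 5]{LV}, if $Y$ has mean $0$, variance $1$ and a logconcave density $k$, then
\begin{equation}\label{eq:logconcave}
k(0)\ge\frac18,\qquad\Pr(|Y|>y)\le e^{1-y},\qquad2^{-9|y|}\le\frac{k(y)}{k(0)}\le2^{9|y|}\ \mbox{ for }|y|\le\frac19 .
\end{equation}
Second, for every compactly supported continuous function $\psi$ and every $\eps>0$, there is a polynomial $P$ with $|P(y)-\psi(y)|\le\eps e^{|y|/2}$ on $\R$. Indeed, suppose a finite signed measure $\tau$ annihilates $y^je^{-|y|/2}$ for all $j\ge0$. The Fourier transform of $e^{-|y|/2}\tau$ is analytic in a strip and vanishes to infinite order at $0$, so $\tau=0$. The Hahn--Banach theorem gives the claim. We may take the coefficients of $P$ to be rational.

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
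It is enough to get relative error $O(\eps)$ for $\eps\le1/9$. Let $\Gamma_A(r)=\gamma\{x:\|Ax\|_p^p\le r\}$, so that we want $\Gamma_A(1)$. Since $p\ge1$, the function $\|Ax\|_p^p$ is convex, and $\Gamma_A$ is logconcave by Pr\'ekopa's theorem. Its Laplace transform is
\[
{\cal L}(\lambda)=\int_0^\infty\Gamma_A(r)e^{-\lambda r}\,dr=\frac1\lambda\int e^{-\lambda\|Ax\|_p^p}\,d\gamma(x).
\]
After rescaling $x$, this is an explicit multiple of the integral $Z$ with $Q=\frac12\lambda^{-2/p}I$. Rounding this scalar with relative error $\delta$ changes $\log Z$ by $O(n\delta)$. So for $\lambda\in[1,n+2]$ and any fixed $d$, Theorem~\ref{thm:volume} computes ${\cal L}(\lambda)$ to relative error $N^{-d}$ in time $\exp(O(\log^6N))$.

Let $X$ have the logconcave density $\Gamma_A(r)e^{-\lambda r}/{\cal L}(\lambda)$, with mean $\mu(\lambda)$ and standard deviation $\sigma(\lambda)$. Then $X$ has the law of $\|Ax\|_p^p+{\cal E}/\lambda$, where $x$ has law proportional to $e^{-\lambda\|Ax\|_p^p}\,d\gamma$ and $\cal E$ is an independent standard exponential variable. Given the direction of $x$, the variable $\lambda\|Ax\|_p^p$ has a Gamma density of shape $n/p$ multiplied by a decreasing function. Hence $\lambda X$ is stochastically dominated by a Gamma variable of shape $n+1$. For $\lambda\ge1$, therefore,
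\begin{equation}\label{eq:moments}
\sigma\ge\frac1\lambda,\qquad\frac1\lambda\le\mu\le\frac{n+1}\lambda,\qquad\E X^j\le(n+j)^j .
\end{equation}

We compute moments by finite differences. For $h>0$,
\[
h^{-j}\sum_{i=0}^j(-1)^i\binom ji\frac{{\cal L}(\lambda+ih)}{{\cal L}(\lambda)}=\E\Big(\frac{1-e^{-hX}}h\Big)^j,
\]
and the right side differs from $\E X^j$ by at most $jh\,\E X^{j+1}$. So for $\lambda\in[1,n+1]$, any fixed number of moments of $X$ can be computed to any fixed inverse polynomial accuracy within the stated time.

By (\ref{eq:moments}), $\mu(\lambda)=1$ for some $\lambda\in[1,n+1]$, and $|\mu'|=\sigma^2\le(n+2)^2$ on this interval. Searching a grid of polynomial size, we find $\lambda\in[1,n+1]$ with $|\mu-1|\le\eps/(n+1)\le\eps\sigma$. Let $Y=(X-\mu)/\sigma$, and let $k$ be its density. By (\ref{eq:logconcave}),
\[
\gamma(K_p(A))=\Gamma_A(1)=\frac{e^\lambda{\cal L}(\lambda)}\sigma\,k\Big(\frac{1-\mu}\sigma\Big)=(1+O(\eps))\,\frac{e^\lambda{\cal L}(\lambda)}\sigma\,k(0).
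\]

It remains to estimate $k(0)$. Fix a continuous probability density $\psi$ supported in $[-\eps,\eps]$, and a polynomial $P$ for it as above. Both depend only on $\eps$. By (\ref{eq:logconcave}),
\[
\E P(Y)=\E\psi(Y)+O(\eps)=(1+O(\eps))\,k(0).
\]
Since $P$ is fixed and $\sigma\ge1/(n+1)$, a fixed number of moments of $X$, known to inverse polynomial accuracy, determine $\sigma$ and $\E P(Y)$ to relative error $O(\eps)$. We output $e^\lambda{\cal L}(\lambda)\,\E P(Y)/\sigma$.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item The main question left open is the case of affine sections. If $P=\{x:a_i\cdot x\le b_i\mbox{ for all }i\}$ is a polytope, there are weights $y_i>0$ with $\sum_iy_ia_i=0$, and then
\[
P=\Big\{x:\ \sum_iy_i|b_i-a_i\cdot x|\le\sum_iy_ib_i\Big\}.
\]
So an extension of Theorem~\ref{thm:volume} to affine sections would cover every polytope given by inequalities. Our proof does not extend, because the conditional law of $t_i$ then depends on a mean as well as on $c_i$, and Lemma~\ref{lem:cavity} gives no control over that mean.
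\item For $p>2$, the function $e^{-|s|^p}$ is not a mixture of Gaussians, and the scale walk is not defined. The limit $p=\infty$ is the case of centrally symmetric polytopes given by inequalities.
\item Can the running time of Theorem~\ref{thm:volume} be made polynomial? Can the dependence on $\eps$ in Theorem~\ref{thm:gaussian} be made as good as in Theorem~\ref{thm:volume}? For the second question, the only loss is in the inversion of the Laplace transform.
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{APS} R. Adamczak, P. Pivovarov and P. Simanjuntak. Limit theorems for the volumes of small codimensional random sections of $\ell_p^n$-balls. \emph{Ann. Probab.} 52, 2024.

\bibitem{BF} I. B\'ar\'any and Z. F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{Barvinok} A. Barvinok. Computing Gaussian and exponential integrals in $\R^n$. arXiv:2606.23556, 2026.

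\bibitem{BR} A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

\bibitem{BeR} F. Bencs and G. Regts. Approximating the volume of a truncated relaxation of the independence polytope. arXiv preprint, 2024.

\bibitem{BK} M. Biskup and R. Koteck\'y. Phase coexistence of gradient Gibbs states. \emph{Probab. Theory Related Fields} 139, 2007.

\bibitem{BS} D. Brydges and T. Spencer. Fluctuation estimates for sub-quadratic gradient field actions. \emph{J. Math. Phys.} 53, 2012.

\bibitem{CV14} B. Cousins and S. Vempala. A cubic algorithm for computing Gaussian volume. \emph{SODA}, 2014.

\bibitem{CV18} B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.} 47, 2018.

\bibitem{GLS26} Deterministic volume bounds for explicit polytopes by Gaussian least squares. arXiv:2612.17619, 2026.

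\bibitem{DF} M. Dyer and A. Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{DFK} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38, 1991.

\bibitem{Elekes} G. Elekes. A geometric inequality and the complexity of computing volume. \emph{Discrete Comput. Geom.} 1, 1986.

\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.} 46, 2018.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, second edition. Wiley, 1971.

\bibitem{FGWWY} W. Feng, H. Guo, C. Wang, J. Wang and Y. Yin. Towards derandomising Markov chain Monte Carlo. \emph{FOCS}, 2023.

\bibitem{GS} D. Gamarnik and D. Smedira. Computing the volume of a restricted independent set polytope deterministically. arXiv preprint, 2023.

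\bibitem{Gunluk} K. Gunluk. Deterministic volume estimation of truncated hypercubes. arXiv:2605.19809, 2026.

\bibitem{GN} H. Guo and Vishvajeet N. Deterministic approximation for the volume of the truncated fractional matching polytope. arXiv:2409.07283, 2024.

\bibitem{Ibragimov} I. A. Ibragimov. On the composition of unimodal distributions. \emph{Theory Probab. Appl.} 1, 1956.

\bibitem{Kane} D. Kane. A small PRG for polynomial threshold functions of Gaussians. \emph{FOCS}, 2011.

\bibitem{Kanter} M. Kanter. Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 1975.

\bibitem{Lawrence} J. Lawrence. Polytope volume computation. \emph{Math. Comp.} 57, 1991.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{NT} P. Nayar and T. Tkocz. On a convexity property of sections of the cross-polytope. \emph{Proc. Amer. Math. Soc.} 148, 2020.

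\bibitem{PR} H. Peters and G. Regts. On a conjecture of Sokal concerning roots of the independence polynomial. \emph{Michigan Math. J.} 68, 2019.

\bibitem{SimonShort} T. Simon. A multiplicative short proof for the unimodality of stable densities. \emph{Electron. Commun. Probab.} 16, 2011.

\bibitem{SimonMSU} T. Simon. Multiplicative strong unimodality for positive stable laws. \emph{Proc. Amer. Math. Soc.} 139, 2011.

\end{thebibliography}

\end{document}
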